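# Cramér's theorem for negatively associated random variables: the exact covariance condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which monotone covariance functions force the large deviation principle for the mean of a bounded, strictly stationary, negatively associated sequence. The principle holds for all such sequences with covariances $c_k$, $k\ge1$, if and only if $|c_k|^{1/k}\to0$. The same criterion governs the Erdős–Rényi law of large numbers. Geometric decay is never enough. For all $\rho>0$ and $0<\alpha<1/2$ we construct a stationary negatively associated $\{0,1\}$-valued sequence with $|c_k|\le\rho^k$ whose upper tail has no limiting exponent at any level in $[\alpha,1-\alpha]$.

**AMS subject classifications:** Primary 60F10, 60E15; secondary 60F15, 60G10.

**Keywords and phrases:** Covariance function, Erdős–Rényi law, Exponential inequality, Large deviations, Negative association.

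**Contents**

1. Introduction
2. Definitions, notation and statement of the main results
3. Preliminary results and proofs
4. Examples

References

## 1. Introduction

An exponential inequality bounds the probability that a sample mean is far from its expectation. For independent, identically distributed variables, Cramér's theorem shows that the optimized Chernoff bound has the true exponent. For dependent variables, one would like to know what the covariance function says about this exponent.

Negative association (NA) was studied systematically by Joag-Dev and Proschan [10]. Under it, sums obey the central limit theorem (Newman [11]), the law of the iterated logarithm (Shao and Su [13]) and the classical exponential inequalities (Shao [12]; see also Zhang [15]). Jabbari, Jabbari and Azarnoosh [8] adapted the blocking method of Ioannides and Roussas [7] to bounded stationary NA sequences with a monotone covariance function. They obtained an exponential inequality whose exponent depends on that function, and worked out the geometric and polynomial cases. All these inequalities are upper bounds.

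We ask for the true exponent in the same setting. There is a natural candidate, because negative association alone makes $n^{-1}\log \mathrm Ee^{\lambda S_n}$ converge, where $S_n$ is the partial sum. We show that the candidate is correct when the covariances decay faster than every geometric sequence. For every other admissible monotone covariance function, including both examples in [8], we construct a bounded stationary NA sequence that satisfies no large deviation principle at all.

The closest earlier results concern other kinds of dependence. Bryc and Dembo [3] proved the large deviation principle under strong mixing at the rate $\exp\{-k(\log k)^{1+\delta}\}$. This covers finite-valued NA sequences whose covariances decay at such a rate. Henriques and Oliveira [6] treated positively associated variables under a covariance condition of the same type and an assumption on densities. Markov chains without a large deviation principle appear in [1, 3]. We know of no earlier NA example.

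Our lower bound combines exponential tilting with a standard two-block argument of the kind used in [3, 6]. The main new ingredient is the construction. It has two mechanisms for producing ones, and each obstructs the other once it has been used unusually often. This recalls the two-species model of Widom and Rowlinson [14]. The obstruction acts at a freely chosen set of time scales. It is arranged so that negative association follows exactly from a Gaussian inequality of Joag-Dev, Perlman and Pitt [9].

Section 2 lists the assumptions and states three theorems. Section 3 contains the lemmas, the construction and then the proofs of the theorems. Section 4 treats particular covariance functions. Unless another variable is indicated, limits refer to $n\to\infty$.

## 2. Definitions, notation and statement of the main results

**Definition 2.1.** A family $(X_i)$ is *negatively associated* if
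$$\mathrm{Cov}\big(f(X_i,i\in A),\,g(X_j,j\in B)\big)\le0$$
for all disjoint finite sets $A,B$ and all coordinatewise nondecreasing $f,g$ for which the covariance exists.

Write $S_n=X_1+\dots+X_n$ and $\bar S_n=S_n/n$.

**Definition 2.2.** The *large deviation principle* (LDP) holds with the lower semicontinuous rate function $I:\mathbb R\to[0,\infty]$ if, for all closed $F$ and open $G$,
$$\limsup\frac1n\log \mathrm P(\bar S_n\in F)\le-\inf_FI,\qquad \liminf\frac1n\log \mathrm P(\bar S_n\in G)\ge-\inf_GI. \tag{2.1}$$

**Assumptions**

**(A1)** The sequence $(X_i)$ is strictly stationary and NA.

**(A2)** The variables take values in a closed interval of finite length $M$.

Put $m=\mathrm EX_1$ and $c_k=\mathrm{Cov}(X_1,X_{k+1})$ for $k\ge1$. The next condition is used only in Theorem 2.1.

**(A3)** $c_1\le c_2\le\dots\le0$ and $\sum_k|c_k|<\infty$.

**Remark 2.1.** Only the monotonicity in (A3) is a restriction. The sign follows from (A1), and summability then follows from $\mathrm{Var}\,S_n\ge0$. Every sequence of numbers satisfying (A3) occurs under (A1) and (A2), as the Gaussian sign construction in the proof of Theorem 2.1 shows.

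By (A1), $\log \mathrm Ee^{\lambda S_n}$ is subadditive in $n$ for each real $\lambda$. We may therefore define
$$\Lambda(\lambda)=\lim\frac1n\log \mathrm Ee^{\lambda S_n},\qquad \Lambda^*(x)=\sup_{\lambda\in\mathbb R}\{\lambda x-\Lambda(\lambda)\}. \tag{2.2}$$
The function $\Lambda^*$ is the exponent of the optimized Chernoff bound. It is convex and nonnegative, vanishes at $m$, and is infinite outside the interval in (A2). Its restriction to the interval $D=\{\Lambda^*<\infty\}$ is continuous.

We also use
$$\kappa=\liminf_{k\to\infty}\frac1k\log\frac1{|c_k|}\in[0,\infty],\qquad \pi_n(x)=\mathrm P(\bar S_n\ge x),$$
and the statistic of Erdős and Rényi [5],
$$T_n(\theta)=\max_{0\le i<e^{\theta n}}\frac{S_{i+n}-S_i}{n},\qquad\theta>0.$$

**Theorem 2.1.** *Let $(c_k)_{k\ge1}$ satisfy (A3). Let $\mathcal C$ be the class of sequences that satisfy (A1), satisfy (A2) for some $M$, and have these covariances. The following are equivalent.*

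*(a) $|c_k|^{1/k}\to0$ as $k\to\infty$.*

*(b) Every sequence in $\mathcal C$ satisfies the LDP with its rate function $\Lambda^*$.*

*(c) Every sequence in $\mathcal C$ satisfies the LDP with some rate function.*

*(d) For every sequence in $\mathcal C$ and every $\theta>0$, $T_n(\theta)$ converges almost surely.*

*When these hold, the limit in (d) is $\sup\{x:\Lambda^*(x)\le\theta\}$.*

The next two theorems give more precise forms of the two directions.

**Theorem 2.2.** *Assume (A1) and (A2). Then the upper bound in (2.1) holds with $I=\Lambda^*$. Moreover, let $y\in D$ and $\varepsilon>0$.*

*(i) If $y$ is not interior to an interval on which $\Lambda^*$ is finite and affine, then*
$$\liminf\frac1n\log \mathrm P(|\bar S_n-y|<\varepsilon)\ge-\Lambda^*(y). \tag{2.3}$$

*(ii) If $\kappa>0$, then, for every $y\in D$,*
$$\liminf\frac1n\log \mathrm P\Big(|\bar S_n-y|<\frac{M\Lambda^*(y)}{\kappa}+\varepsilon\Big)\ge-\Lambda^*(y). \tag{2.4}$$

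*In particular, the LDP holds with rate function $\Lambda^*$ when $\kappa=\infty$.*

**Theorem 2.3.** *Let $0<\alpha<1/2$ and $\Delta>0$. Let $(\gamma_k)$ be positive and nonincreasing, with $\limsup_k\gamma_k^{1/k}>0$.*

*(i) There is a strictly stationary NA sequence with values in $\{0,1\}$, with $m<\alpha$ and $|c_k|\le\gamma_k$ for all $k\ge1$, such that for every $x\in[\alpha,1-\alpha]$ we have $\Lambda^*(x)<\infty$ and*
$$\limsup\frac1n\log\pi_n(x)=-\Lambda^*(x),\qquad\liminf\frac1n\log\pi_n(x)\le-\Lambda^*(x)-\Delta. \tag{2.5}$$
*This sequence satisfies no LDP.*

*(ii) If $\liminf_k\gamma_k^{1/k}>0$, there is also a strictly stationary $\{0,1\}$-valued NA sequence, with the same bounds on $m$ and $c_k$, such that for every $x\in[\alpha,1-\alpha]$ we have $\Lambda^*(x)<\infty$ and*
$$\limsup\frac1n\log\pi_n(x)\le-\Lambda^*(x)-\Delta. \tag{2.6}$$

In case (ii), the Chernoff bound is too large by an exponential factor at every large sample size.

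## 3. Preliminary results and proofs

Assumptions (A1) and (A2) are in force in Lemmas 3.1–3.4. The first lemma is a form of Newman's inequality; see [11] and [8, Lemma 3.1]. Write $S_A=\sum_{i\in A}X_i$.

**Lemma 3.1.** *If $A,B$ are disjoint finite sets and $f,g:\mathbb R\to\mathbb R$ are $L$-Lipschitz, then*
$$|\mathrm{Cov}(f(S_A),g(S_B))|\le-L^2\,\mathrm{Cov}(S_A,S_B).$$

*Proof.* The functions $Ls\pm f(s)$ and $Ls\pm g(s)$ are nondecreasing. Add the NA inequality with both signs positive to the one with both signs negative. This bounds the covariance from above. Replacing $g$ by $-g$ bounds it from below. ∎

Call $y\in D$ *attained* if (2.3) holds for all $\varepsilon>0$.

**Lemma 3.2.** *Every $y\in D$ lies in an interval $[y_1,y_2]\subset D$, possibly a single point, on which $\Lambda^*$ is affine and whose endpoints are attained.*

*Proof.* Suppose first that $\Lambda$ is differentiable at $\lambda$ and $y=\Lambda'(\lambda)$. Then $\Lambda^*(y)=\lambda y-\Lambda(\lambda)$. Let $\mathrm P_n$ have density $e^{\lambda S_n}/\mathrm Ee^{\lambda S_n}$. Under $\mathrm P_n$, the normalized logarithmic moment generating function of $S_n$ tends to $\Lambda(\lambda+\cdot)-\Lambda(\lambda)$, whose derivative at zero is $y$. Chernoff's inequality gives $\mathrm P_n(|\bar S_n-y|<\delta)\to1$ for all $\delta>0$. For $\delta<\varepsilon$,
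$$\mathrm P(|\bar S_n-y|<\varepsilon)\ge e^{-n\lambda y-n|\lambda|\delta}\;\mathrm Ee^{\lambda S_n}\;\mathrm P_n(|\bar S_n-y|<\delta).$$
Letting $n\to\infty$ and then $\delta\to0$ shows that $y$ is attained.

Since $\Lambda^*$ is continuous on $D$, a point of $D$ that is a limit of attained points is attained. For any $\lambda$, the one-sided derivatives $\Lambda'(\lambda\pm)$ are limits of derivatives at points of differentiability. Also $\Lambda^*(z)=\lambda z-\Lambda(\lambda)$ on $[\Lambda'(\lambda-),\Lambda'(\lambda+)]$. Each of these intervals therefore has the required properties.

These intervals cover $D$, except possibly for the limiting slopes of $\Lambda$ at $\pm\infty$. If such a slope belongs to $D$, it is a limit of attained points and so is attained. ∎

Put $\bar c(r)=\sup_{k\ge r}|c_k|$.

**Lemma 3.3.** *Let $y\in D$, $0<\delta<1$ and $\varepsilon>0$. For large $n$,*
$$\mathrm P(|\bar S_n-y|<M\delta+2\varepsilon)\ge e^{-n\Lambda^*(y)-o(n)}-16\varepsilon^{-2}\,\bar c(\delta n). \tag{3.1}$$
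*Consequently, the lower bound in (2.1) holds with $I=\Lambda^*$ along any sequence of integers $n$ for which*
$$n^{-1}\log\bar c(\delta n)\to-\infty\quad\text{for every }\delta>0. \tag{3.2}$$

*Proof.* Use Lemma 3.2 to write $y=\tau y_1+(1-\tau)y_2$ with $0\le\tau\le1$. Let $A$ consist of the first $\lfloor\tau(1-\delta)n\rfloor$ elements of $\{1,\dots,n\}$, and $B$ of the last $\lfloor(1-\tau)(1-\delta)n\rfloor$.

Let $f$ equal one within distance $\varepsilon n/4$ of $|A|y_1$, equal zero beyond distance $\varepsilon n/2$, and be linear in between. Define $g$ in the same way around $|B|y_2$. Since $y_1,y_2$ are attained and $\Lambda^*$ is affine between them, stationarity gives
$$\mathrm Ef(S_A)\,\mathrm Eg(S_B)\ge e^{-|A|\Lambda^*(y_1)-|B|\Lambda^*(y_2)-o(n)}\ge e^{-n\Lambda^*(y)-o(n)}.$$
An empty block contributes the factor one. The blocks are at least $\delta n$ apart, so Lemma 3.1 with $L=4/(\varepsilon n)$ gives
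$$|\mathrm{Cov}(f(S_A),g(S_B))|\le16\varepsilon^{-2}\bar c(\delta n).$$

At most $\delta n+2$ variables lie outside the blocks, and each differs from $y$ by at most $M$. Hence $f(S_A)g(S_B)>0$ implies $|S_n-ny|\le(M\delta+\varepsilon)n+O(1)$. This proves (3.1). Under (3.2) the last term of (3.1) is negligible, and $\delta,\varepsilon$ may be taken arbitrarily small. ∎

**Lemma 3.4.** *For all real $x$ and $\theta>0$,*
$$\mathrm P(T_n(\theta)\ge x)\le2e^{\theta n}\pi_n(x),\qquad \mathrm P(T_n(\theta)<x)\le\exp\{-e^{\theta n}\pi_n(x)/n\}. \tag{3.3}$$
*If there are $x<x'$ such that*
$$\liminf\frac1n\log\pi_n(x)<-\theta<\limsup\frac1n\log\pi_n(x'), \tag{3.4}$$
*then no LDP holds and $T_n(\theta)$ diverges almost surely.*

*Proof.* The first inequality in (3.3) is a union bound. For the second, keep only the windows for which $i$ is a multiple of $n$. They are disjoint, and there are at least $e^{\theta n}/n$ of them. By negative association, the probability that all their means are below $x$ is at most the product of the individual probabilities.

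Now assume (3.4). By (3.3) and the Borel–Cantelli lemma, almost surely $T_n(\theta)<x$ eventually along one subsequence and $T_n(\theta)\ge x'$ eventually along another. An LDP with rate function $I$ would give
$$\limsup\frac1n\log\pi_n(x')\le-\inf_{[x',\infty)}I\le-\inf_{(x,\infty)}I\le\liminf\frac1n\log\pi_n(x),$$
which contradicts (3.4). ∎

The construction uses the following Gaussian inequality. It places no condition on the covariances within either vector.

**Lemma 3.5 ([9]).** *Let $U,V$ be jointly Gaussian finite-dimensional vectors with $\mathrm{Cov}(U_k,V_l)\le0$ for all $k,l$. Then $\mathrm{Cov}(f(U),g(V))\le0$ for all bounded, continuous, nondecreasing $f,g$.*

*Proof.* We may center the vectors and, by mollification, take $f,g$ smooth with bounded derivatives. Let $V'$ be a copy of $V$ independent of $(U,V)$. The Gaussian interpolation formula gives
$$\mathrm{Cov}(f(U),g(V))=\sum_{k,l}\mathrm{Cov}(U_k,V_l)\int_0^1\mathrm E\Big[\partial_kf(U)\,\partial_lg\big(sV+\sqrt{1-s^2}\,V'\big)\Big]ds\le0.\qquad∎$$

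**The construction.** Fix $0<\alpha<1/2$ and set
$$R=\lceil2/\alpha\rceil,\qquad a=\frac{\alpha}{10R}.$$
The remaining parameters are a number $t\ge1/a$ and an infinite set $\mathcal N$ of positive integers. The letter $C$ denotes constants depending only on $R$.

Take independent standard normal variables $\xi_i,\eta_i$ for $i\in\mathbb Z$ and $e_{ij}$ for $0<j-i<R$. Put $e_{ji}=-e_{ij}$ and
$$\mu_i=\min_{0<|j-i|<R}e_{ij},\qquad A_i^\xi(n)=\frac1n\sum_{l=1}^n\xi_{i-l},$$
$$\tilde\xi_i=\min\Big\{\xi_i,\ \inf_{n\in\mathcal N}\big(\xi_i-A_i^\xi(n)+at\big)\Big\}. \tag{3.5}$$
Define $A_i^\eta(n)$ and $\tilde\eta_i$ from $\eta$ in the same way. Thus $\tilde\xi_i=\xi_i$ unless a past average at one of the chosen scales exceeds $at$. Say that the site $i$ is
$$\begin{aligned}&\text{of type 1 if}\quad \mu_i>1,\quad \xi_i>t,\quad \tilde\eta_i>0;\\&\text{of type 2 if}\quad \mu_i>-1,\quad \eta_i>2t,\quad \tilde\xi_i>0.\end{aligned} \tag{3.6}$$
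Let $X_i=1$ if $i$ is of at least one type, and $X_i=0$ otherwise. If $\mu_i>1$ and $0<|j-i|<R$, then $\mu_j\le-e_{ij}<-1$. Hence
$$i\text{ of type 1}\quad\Longrightarrow\quad X_j=0\ \text{ for }0<|j-i|<R. \tag{3.7}$$

Sites of type 1 are cheaper to produce, but their density cannot exceed $1/R$. Sites of type 2 can have density one. The cheapest way to reach an intermediate density uses both types, and (3.5) penalizes this at the scales in $\mathcal N$. The next three lemmas concern this sequence.

**Lemma 3.6.** *The sequence $(X_i)$ is strictly stationary and NA. Moreover, $|c_k|\le m\le e^{-t^2/2}$ for all $k\ge1$, and*
$$|c_k|\le\sum_{n\in\mathcal N,\ n\ge k}e^{-a^2t^2n/2}\qquad(k\ge R). \tag{3.8}$$

*Proof.* Stationarity is clear. Attach to site $i$ the Gaussian variables
$$\xi_i,\quad\eta_i,\quad\xi_i-A_i^\xi(n),\quad\eta_i-A_i^\eta(n)\quad(n\in\mathcal N),\qquad e_{ij}\quad(0<|j-i|<R). \tag{3.9}$$
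By (3.5) and (3.6), $X_i$ is a nondecreasing function of them.

We claim that variables attached to different sites have nonpositive covariance. For the $e_{ij}$, these covariances are $0$ or $-1$. The families $\xi,\eta,e$ are independent, so by symmetry it remains to consider $\xi$. Let $i<j$ and $s,s'\in\{0,1\}$. On $l<j$, the function
$$w(l)=\mathrm{Cov}\big(\xi_l,A_j^\xi(n')\big)=\frac{\mathbf 1\{l\ge j-n'\}}{n'}$$
is nonnegative and nondecreasing. Therefore
$$\mathrm{Cov}\big(\xi_i-sA_i^\xi(n),\ \xi_j-s'A_j^\xi(n')\big)=-s'\Big[w(i)-\frac sn\sum_{l=1}^nw(i-l)\Big]\le0,$$
which proves the claim.

If $\mathcal N$ is replaced by $\mathcal N\cap[1,r]$, then $X_i$ is a maximum of minima of finitely many indicators $\mathbf 1\{G>z\}$, with $G$ taken from (3.9). Approximate these indicators pointwise by continuous nondecreasing $[0,1]$-valued functions. A nondecreasing function on $\{0,1\}^A$ has a continuous nondecreasing extension to $[0,1]^A$, namely its multilinear extension. Lemma 3.5 and bounded convergence now show that the truncated sequence is NA. The averages in (3.5) tend to zero almost surely, so the truncated $X_i$ equals $X_i$ for all large $r$. Thus $(X_i)$ is NA.

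The bound $\mathrm P(\xi_0>z)\le\frac12e^{-z^2/2}$ for $z\ge0$ gives $m\le e^{-t^2/2}$. Also $|c_k|\le m$, since the variables are binary.

Let $k\ge R$, and define $\hat X_k$ like $X_k$ but using only the scales $n<k$. Then $\hat X_k$ and $X_0$ depend on disjoint sets of the underlying independent variables, so $|c_k|\le \mathrm P(X_k\ne\hat X_k)$. This event requires $A_k^\xi(n)>at$ or $A_k^\eta(n)>at$ for some $n\in\mathcal N$ with $n\ge k$. A union bound gives (3.8). ∎

For $1/R\le x\le1$, define
$$p(x)=\frac{1-x}{R-1},\qquad q(x)=\frac{Rx-1}{R-1},\qquad J(x)=p(x)+4q(x).$$
Then $p+q=x$. The function $J$ is affine with slope in $[4,5]$, and $J(1/R)=1/R$, $J(1)=4$. For $x\in[\alpha,1-\alpha]$ we have $p(x),q(x)\ge10a$.

**Lemma 3.7.** *For $1/R\le x\le1$,*
$$\Lambda^*(x)\le\tfrac12t^2J(x)+Ct. \tag{3.10}$$

*Proof.* By convexity, it suffices to treat $x=1$ and $x=1/R$.

Let $H^\xi$ be the event that $A_1^\xi(r)\le1$ for all $r\ge1$ and $0<\xi_i<1$ for $1\le i\le n$. The first requirement has probability at least $1-\frac12\sum_{r\ge1}e^{-r/2}>1/5$ and is independent of the second. So $\mathrm P(H^\xi)\ge e^{-Cn}$. On $H^\xi$, all averages $A_i^\xi(r)$ with $1\le i\le n$ are at most $1\le at$. Hence $\tilde\xi_i=\xi_i>0$ at these sites. Define $H^\eta$ similarly.

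Suppose that $H^\xi$ occurs, and that $\eta_i>2t$ and all $|e_{ij}|<1$ for $1\le i\le n$. Then every site in $[1,n]$ is of type 2. Independence and the bound $\mathrm P(\eta_0>z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}$ give
$$\mathrm P(S_n=n)\ge e^{-n(2t^2+Ct)}.$$

Next let $n$ be a multiple of $R$. Suppose that $H^\eta$ occurs, and that $\xi_i>t$ and all $e_{ij}>1$ for $i=R,2R,\dots,n$. No variable $e_{ij}$ is constrained twice, because these sites are at least $R$ apart. They are all of type 1, and $S_n=n/R$ by (3.7). Hence
$$\mathrm P(S_n=n/R)\ge e^{-n(t^2/(2R)+Ct)}.$$

In both cases, $\mathrm Ee^{\lambda S_n}\ge e^{\lambda nx}\mathrm P(S_n=nx)$ yields $\lambda x-\Lambda(\lambda)\le\frac12t^2J(x)+Ct$ for every $\lambda$. ∎

**Lemma 3.8.** *For $\alpha\le x\le1-\alpha$,*
$$\limsup_{n\to\infty,\ n\in\mathcal N}\frac1n\log\pi_n(x)\le-\tfrac12t^2\big(J(x)+a^3\big)+Ct. \tag{3.11}$$

*Proof.* Let $n\in\mathcal N$ with $n\ge1/a$, and write $p,q,J$ for the values at $x$. Put
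$$Z=t^{-2}\sum_{i=1-n}^n(\xi_i^2+\eta_i^2).$$
We prove the deterministic implication
$$S_n\ge nx\quad\Longrightarrow\quad Z\ge(J+a^3)n-3. \tag{3.12}$$

Assume $S_n\ge nx$. Let $I_1$ be the set of sites of type 1 in $[1,n]$. Let $I_2$ be the set of the other sites in $[1,n]$ with $X_i=1$; these are of type 2. Write $k_1,k_2$ for the sizes of the two sets. By (3.7), the intervals $[i,i+R-1]$ with $i\in I_1$ are disjoint and avoid $I_2$. So
$$Rk_1+k_2\le n+R-1,\qquad k_1+k_2\ge nx.$$
It follows that
$$k_1\le pn+1,\qquad k_2\ge qn-1\ge5an,\qquad k_1+4k_2\ge Jn+3(pn-k_1). \tag{3.13}$$

For $1-n\le i\le n$, define
$$u_i=\frac{\xi_i}{t}-\mathbf 1_{I_1}(i),\qquad v_i=\frac{\eta_i}{t}-2\cdot\mathbf 1_{I_2}(i),$$
and let $Q=\sum_i(u_i^2+v_i^2)$. Since $u_i>0$ on $I_1$ and $v_i>0$ on $I_2$,
$$Z\ge k_1+4k_2+Q. \tag{3.14}$$
If $k_1<5an$, then $pn-k_1>5an$, and (3.12) follows from (3.13) and (3.14). If $k_1\ge5an$, it is enough to show that $Q\ge a^3n$.

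Suppose instead that $k_1\ge5an$ and $Q<a^3n$. By the Cauchy–Schwarz inequality, the average of $u$ or of $v$ over any $n$ consecutive indices has absolute value at most $a$. Let $i$ be one of the $\lceil an\rceil\le2an$ largest elements of $I_1\cup I_2$. At least $3an$ elements of each of $I_1$ and $I_2$ lie in $[1,i-1]\subset[i-n,i-1]$. Therefore
$$A_i^\xi(n)\ge2at,\qquad A_i^\eta(n)\ge2at.$$
If $i\in I_2$, then $\tilde\xi_i>0$. Since $n\in\mathcal N$, this forces $\xi_i>A_i^\xi(n)-at\ge at$, and so $u_i>a$. If $i\in I_1$, then $\tilde\eta_i>0$ forces $v_i>a$ in the same way. Summing over these sites gives $Q>a^2\lceil an\rceil\ge a^3n$, a contradiction. This proves (3.12).

Finally, $t^2Z$ has the chi-square distribution with $4n$ degrees of freedom, so $\mathrm Ee^{(t^2-1)Z/2}=t^{4n}$. By Markov's inequality,
$$\pi_n(x)\le t^{4n}\exp\Big\{-\tfrac12(t^2-1)\big((J+a^3)n-3\big)\Big\}.$$
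Since $J+a^3\le5$, this gives (3.11). ∎

**Proof of Theorem 2.2.** The upper bound is the Gärtner–Ellis upper bound [4, Theorem 2.3.6]. It needs only that the limit $\Lambda$ in (2.2) exists and is finite. Part (i) follows from Lemma 3.2, since $y$ must then be one of the endpoints $y_1,y_2$.

For (ii), if $\Lambda^*(y)/\kappa\ge1$, the event in (2.4) has probability one. Otherwise take $\delta$ with $\Lambda^*(y)/\kappa<\delta<1$, and then a finite $\kappa'<\kappa$ with $\kappa'\delta>\Lambda^*(y)$. For large $n$ we have $\bar c(\delta n)\le e^{-\kappa'\delta n}$, so the last term in (3.1) is negligible. Choosing $\delta$ close to $\Lambda^*(y)/\kappa$ and applying (3.1) with $\varepsilon/4$ in place of $\varepsilon$ proves (2.4). For $\kappa=\infty$, this is the lower bound of the LDP. ∎

**Proof of Theorem 2.3.** Choose $K>0$ and an infinite set $\mathcal N$ such that $\gamma_n\ge e^{-Kn}$ on $\mathcal N$. For (i), thin it to a set $\mathcal N=\{n_1<n_2<\cdots\}$ with $n_{j+1}/n_j\to\infty$. For (ii), we can take $\mathcal N$ to be the set of all positive integers.

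Let $C$ be a constant valid in Lemmas 3.7 and 3.8. Take $t\ge1/a$ so large that
$$e^{-t^2/2}<\min(\alpha,\gamma_R),\qquad \frac{a^2t^2}2\ge K+\log2,\qquad Ct\le\frac{a^3t^2}8,\qquad\frac{a^3t^2}4\ge\Delta.$$
By Lemma 3.6, $m<\alpha$, and $|c_k|\le\gamma_k$ for $k<R$. For $k\ge R$,
$$|c_k|\le\sum_{n\in\mathcal N,\ n\ge k}2^{-n}\gamma_n\le\gamma_k.$$
For $x\in[\alpha,1-\alpha]$, Lemmas 3.7 and 3.8 give
$$\Lambda^*(x)\le\frac{t^2J(x)}2+\frac{a^3t^2}8,\qquad\limsup_{n\in\mathcal N}\frac1n\log\pi_n(x)\le-\frac{t^2J(x)}2-\frac{3a^3t^2}8. \tag{3.15}$$
This proves (2.6) and the second assertion in (2.5).

In case (i), let $N_j=\lfloor\sqrt{n_jn_{j+1}}\rfloor$. For each $\delta>0$ and large $j$ we have $\delta N_j>\max(n_j,R)$, so (3.8) gives $\bar c(\delta N_j)\le2^{1-n_{j+1}}$. Thus (3.2) holds along $(N_j)$, and so does the LDP with rate function $\Lambda^*$. Each $x\in[\alpha,1-\alpha]$ exceeds $m$ and, by Lemma 3.7, is interior to $D$. Therefore
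$$N_j^{-1}\log\pi_{N_j}(x)\to-\Lambda^*(x)\qquad(j\to\infty).$$
Together with the general upper bound, this proves the first assertion in (2.5).

By continuity there are $x<x'$ in $[\alpha,1-\alpha]$ with $\Lambda^*(x')<\Lambda^*(x)+\Delta$. Then (3.4) holds for some $\theta$, and Lemma 3.4 rules out an LDP. ∎

**Proof of Theorem 2.1.** Theorem 2.2 gives (a)⇒(b), and (b)⇒(c) is immediate.

Assume (b), and put $x_\theta=\sup\{x:\Lambda^*(x)\le\theta\}\ge m$. If $x>x_\theta$, then $\inf_{y\ge x}\Lambda^*(y)>\theta$, and the first bound in (3.3) is summable. If $x<x_\theta$, convexity and $\Lambda^*(m)=0$ provide $y>x$ with $\Lambda^*(y)<\theta$. Then the second bound in (3.3) is summable. Hence $T_n(\theta)\to x_\theta$ almost surely, which proves (d) and identifies the limit.

Now suppose that (a) fails. We construct a member of $\mathcal C$ that violates both (c) and (d). By (A3), every $c_k$ is negative. Take $\alpha=1/4$, which fixes $a$, and set
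$$h=\frac{a^3}{60},\qquad b=\frac{h^2}{\pi\sum_k|c_k|},\qquad\gamma_k=b|c_k|.$$
Let $(X_i)$ be the sequence built in the proof of Theorem 2.3(i) for this $(\gamma_k)$ and $\Delta=1$. We correct its covariances by adding a small independent sequence. Put
$$d_k=\gamma_k-|\mathrm{Cov}(X_1,X_{k+1})|\in[0,\gamma_k],\qquad r_k=-\sin\frac{\pi d_k}{2h^2}.$$
The arguments of the sine sum to at most $1/2$. So $r_k\le0$ and $1+2\sum_kr_k\cos k\omega\ge0$ for all $\omega$. There is therefore a centered stationary Gaussian sequence $(\zeta_i)$, independent of $(X_i)$, with variance one and correlations $r_k$. By the arcsine formula, $Y_i=h\,\mathrm{sign}\,\zeta_i$ has covariances
$$\frac{2h^2}{\pi}\arcsin r_k=-d_k.$$

Negatively correlated Gaussian variables are NA, and negative association is preserved by independent unions and by nondecreasing functions of disjoint subfamilies [10]. Hence $X_i'=X_i+Y_i$ satisfies (A1) and (A2). Its covariances are exactly $bc_k$.

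Let $\pi_n'$ denote its tail probabilities. The two sample means differ by at most $h$. By (2.5), (3.15) and the bound on the slope of $J$,
$$\liminf\frac1n\log\pi_n'(\tfrac12+h)\le\liminf\frac1n\log\pi_n(\tfrac12)\le-\frac{t^2J(1/2)}2-\frac{3a^3t^2}8,$$
$$\limsup\frac1n\log\pi_n'(\tfrac12+2h)\ge-\Lambda^*(\tfrac12+3h)\ge-\frac{t^2J(1/2)}2-\frac{a^3t^2}4,$$
where $\Lambda^*$ refers to $(X_i)$. Thus $(X_i')$ satisfies (3.4) for some $\theta>0$. So does $(b^{-1/2}X_i')$, which belongs to $\mathcal C$. By Lemma 3.4, both (c) and (d) fail. ∎

**Remark 3.1.** The width $M\Lambda^*(y)/\kappa$ in (2.4) cannot be multiplied by an arbitrarily small absolute constant. Take the binary sequence above with $\alpha=1/4$, and let $h=a^3/60$ and $y=\frac12+h$. By (3.8) and (3.15), $\Lambda^*(y)/\kappa\le6/a^2$. Yet (3.15) also shows that (2.3) fails with $\varepsilon=h$.

**Remark 3.2.** For the sequences of Theorem 2.3, no point of $(\alpha,1-\alpha)$ is attained. By Lemma 3.2, $\Lambda^*$ is affine on this whole interval, so $\Lambda$ has a corner. The interval starts within $\alpha$ of the mean but does not contain it. We do not know whether geometric decay forces (2.3) in some neighbourhood of $m$ depending on the sequence.

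## 4. Examples

The first two covariance functions are those considered in [8]. Assumptions (A1) and (A2) hold throughout.

**Example 4.1.** Let $c_k=\rho_0\rho^k$ with $\rho_0<0$ and $0<\rho<1$. Then $\kappa=\log(1/\rho)$. By (2.4), the exponent $\Lambda^*(y)$ is achieved within any distance larger than $M\Lambda^*(y)/\log(1/\rho)$ of $y$. However small $\rho$ is, the proof of Theorem 2.1 gives a four-valued sequence with exactly these covariances that satisfies no LDP. For this sequence, $T_n(\theta)$ diverges almost surely for some $\theta$.

**Example 4.2.** Let $c_k=a_0k^{-\beta}$ with $a_0<0$. By Remark 2.1, this is possible exactly when $\beta>1$. Here $\kappa=0$. The Chernoff exponent is still exact at the points described in Theorem 2.2(i). For every $\beta>1$, some sequence with these covariances violates both the LDP and the Erdős–Rényi law.

**Example 4.3.** Let $c_k=a_0/k!$ or $c_k=a_0(\log(k+2))^{-k}$, with $a_0<0$. Both decay more slowly than $\exp\{-k(\log k)^{1+\delta}\}$ for every $\delta>0$, and both satisfy $|c_k|^{1/k}\to0$. Every sequence with such covariances obeys the LDP with rate function $\Lambda^*$ and the Erdős–Rényi law.

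**Example 4.4.** Suppose that the $X_i$ are binary and that $X_1,\dots,X_n$ remain pairwise nonpositively correlated after tilting by $e^{\lambda S_n}$, for all $n$ and $\lambda$. Strongly Rayleigh sequences have this property [2]. The tilted variance of $S_n$ is then at most $n/4$. So both $\Lambda(\lambda)$ and $\lambda^2/8-\Lambda(\lambda)$ are convex, and $\Lambda$ is differentiable. The intervals in the proof of Lemma 3.2 reduce to points, and the LDP holds with no condition on the covariances. The failure in Theorem 2.3 therefore cannot occur in this familiar subclass.
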